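# A short proof of weak convergence of the viscosity relaxed-extragradient method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ceng and Yao proved that their viscosity relaxed-extragradient method converges weakly, in a real Hilbert space, to a fixed point of a nonexpansive mapping that also solves a monotone Lipschitz variational inequality, provided such a point exists. We give a short proof based on one decreasing quantity. Once the iterates are defined, it uses only the projection inequality, expansion of squares, and weak sequential compactness. The hypothesis that the relaxation parameters $\mu_n$ tend to $1$ is removed, and the other hypotheses are unchanged. The same quantity identifies the limit as the strong limit of the projections of the iterates onto the solution set.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $P_C$ is the nearest-point projection onto $C$. The arrows $\to$ and $\rightharpoonup$ stand for strong and weak convergence.

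**Definition 1.1.** A mapping $A:C\to H$ is

(i) *monotone* if $\langle Au-Av,u-v\rangle\ge0$ for all $u,v\in C$;

(ii) *$k$-Lipschitz* if $\|Au-Av\|\le k\|u-v\|$ for all $u,v\in C$;

(iii) *nonexpansive* if it is $1$-Lipschitz, and a *contraction* if it is $\rho$-Lipschitz for some $\rho\in[0,1)$.

Given $S:C\to C$ and $A:C\to H$, write
$$F(S)=\{u\in C:Su=u\},\qquad VI(C,A)=\{u\in C:\langle Au,v-u\rangle\ge0\ \ \forall v\in C\}.$$
The problem is to approximate a point of $\Omega=F(S)\cap VI(C,A)$.

Takahashi and Toyoda [16] treated this problem for inverse-strongly-monotone $A$. Nadezhkina and Takahashi [10] reached all monotone Lipschitz mappings by using the extragradient step of Korpelevich [7].

**Theorem 1.1** ([10, Theorem 3.1]). *Suppose that $A:C\to H$ is monotone and $k$-Lipschitz, $S:C\to C$ is nonexpansive, and $\Omega\neq\emptyset$. Starting from $x_0\in C$, put*
$$y_n=P_C(x_n-\lambda_nAx_n),\qquad x_{n+1}=(1-\beta_n)x_n+\beta_nSP_C(x_n-\lambda_nAy_n),$$
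*where $\lambda_n\in[a,b]\subset(0,1/k)$ and $\beta_n\in[c,d]\subset(0,1)$. Then $\{x_n\}$ and $\{y_n\}$ have a common weak limit $z\in\Omega$, and $P_\Omega x_n\to z$.*

Related weakly convergent schemes appear in [3, 6, 17]. Ceng and Yao [4] made both projection steps implicit and added a viscosity term of the kind studied in [18]:
$$\begin{cases}x_0\in C,\\ y_n=P_C\big(x_n-\lambda_n\mu_nAx_n-\lambda_n(1-\mu_n)Ay_n\big),\\ t_n=P_C\big(x_n-\lambda_nAy_n-\lambda_n(1-\mu_n)At_n\big),\\ x_{n+1}=(1-\alpha_n-\beta_n)x_n+\alpha_nf(t_n)+\beta_nSt_n.\end{cases}\tag{1.1}$$

**Theorem 1.2** ([4, Theorem 3.1]). *Take $A$ and $S$ as in Theorem 1.1, and a contraction $f:C\to C$. Suppose that $\lambda_n,\mu_n\in(0,1]$ and $\alpha_n,\beta_n\in[0,1]$ satisfy*
$$\alpha_n+\beta_n\le\tau<1,\quad \beta_n\ge\sigma>0,\quad \sum_n\alpha_n<\infty,\quad \mu_n\to1,\quad \lambda_n\in[a,b]\subset(0,1/k).$$
*Then the sequences $\{x_n\}$ and $\{y_n\}$ of (1.1) have a common weak limit in $\Omega$.*

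The proof in [4], the only one we know, begins with an induction for boundedness. It then shows by separate arguments that $x_n-y_n$, $y_n-t_n$ and $x_n-St_n$ tend to zero. It invokes lemmas of Tan–Xu [15] and Schu [13], the demiclosedness principle [2], Rockafellar's maximality theorem [12], and Opial's condition [11].

In this paper we prove Theorem 1.2 without invoking these results and without the hypothesis $\mu_n\to1$. One inequality, $0\le E_{n+1}\le E_n-r_n$, gives at once the boundedness of the iterates, the convergence of their distances to solutions, and all three limits above. A weak cluster point $z$ is then shown to lie in $\Omega$ by comparing it with just two points, $Sz$ and $P_C(z-aAz)$.

The individual devices are classical. Estimate (3.2) is a symmetric form of the extragradient estimate of [7, 10, 4]. Adding the tail of a series to obtain a decreasing quantity is standard for quasi-Fejér sequences, as is the study of their projections [5]. The use of (2.3) and of the minimizer of the limiting distance goes back to Opial [11]. Testing the variational inequality with $Av$ for a fixed $v$ is Minty's idea [9], used for projection methods in, for example, [8]. The projected test point is familiar from hyperplane projection methods such as [14]. Our contribution is an arrangement of these devices that makes several stages of the argument unnecessary; see Remark 3.2.

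## 2. Preliminaries

The projection $P_C$ is nonexpansive and satisfies
$$\langle w-P_Cw,\;P_Cw-v\rangle\ge0\qquad\forall w\in H,\ v\in C.\tag{2.1}$$
We write $\omega_w(x_n)$ for the set of weak limits of subsequences of $\{x_n\}$. For a bounded sequence in $C$, this is a nonempty subset of $C$, and the sequence converges weakly if the set is a singleton. These basic facts can be found in [1].

We also use two expansions of squares. If $c_1,c_2,c_3\ge0$ have sum $1$, then for $w_1,w_2,w_3\in H$,
$$\Big\|\sum_ic_iw_i\Big\|^2=\sum_ic_i\|w_i\|^2-\sum_{i<j}c_ic_j\|w_i-w_j\|^2.\tag{2.2}$$
If $x_{n_j}\rightharpoonup z$, then for every $w\in H$,
$$\|x_{n_j}-w\|^2-\|x_{n_j}-z\|^2=\|z-w\|^2+2\langle x_{n_j}-z,z-w\rangle\to\|z-w\|^2.\tag{2.3}$$

## 3. Weak Convergence Theorem

The following result contains Theorem 1.2.

**Theorem 3.1.** *Suppose that $A:C\to H$ is monotone and $k$-Lipschitz with $k>0$, $S:C\to C$ is nonexpansive, $f:C\to C$ is a contraction with constant $\rho$, and $\Omega=F(S)\cap VI(C,A)\ne\emptyset$. Let $\alpha_n,\beta_n,\mu_n\in[0,1]$ and $\lambda_n$ satisfy, for some constants $\sigma,\tau,a,b$:*

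(i) *$\alpha_n+\beta_n\le\tau<1$ and $\beta_n\ge\sigma>0$ for all $n$;*

(ii) *$0<a\le\lambda_n\le b<1/k$ for all $n$;*

(iii) *$\sum_n\alpha_n<\infty$.*

*Then the sequences $\{x_n\}$ and $\{y_n\}$ of (1.1) have a common weak limit $z\in\Omega$.*

**Remark 3.1.** Put $q=bk<1$. For each $w\in H$, the self-mapping $v\mapsto P_C(w-\lambda_n(1-\mu_n)Av)$ of $C$ is $q$-Lipschitz. As observed in [4], Banach's contraction principle therefore determines $y_n$ and then $t_n$ uniquely. By convexity, $x_{n+1}\in C$.

*Proof of Theorem 3.1.*

**Step 1.** *The limit $\ell(u)=\lim_n\|x_n-u\|^2$ exists and is finite for each $u\in\Omega$. Moreover, $x_n-y_n$, $y_n-t_n$ and $x_n-St_n$ tend to $0$.*

Fix $u\in\Omega$, and omit the index $n$ for the moment. Since $y=P_C(x-\lambda Ay-\lambda\mu(Ax-Ay))$ and $\lambda\mu k\le q$, inequality (2.1) gives
$$\lambda\langle Ay,y-v\rangle\le\langle x-y,y-v\rangle+q\|x-y\|\,\|y-v\|\qquad\forall v\in C.\tag{3.1}$$
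Every $v\in C$ satisfies $\langle Av,v-u\rangle\ge\langle Au,v-u\rangle\ge0$. Applying (2.1) to the definition of $t$, and then this fact with $v=t$ and $v=y$, we get
$$\langle x-t,t-u\rangle\ge\lambda\langle Ay,t-u\rangle+\lambda(1-\mu)\langle At,t-u\rangle\ge-\lambda\langle Ay,y-t\rangle.$$
Together with (3.1) for $v=t$, this yields
$$\begin{aligned}\|x-u\|^2-\|t-u\|^2&=\|x-t\|^2+2\langle x-t,t-u\rangle\\&\ge\|x-t\|^2-2\langle x-y,y-t\rangle-2q\|x-y\|\,\|y-t\|\\&=\|x-y\|^2+\|y-t\|^2-2q\|x-y\|\,\|y-t\|\\&\ge(1-q)\big(\|x-y\|^2+\|y-t\|^2\big).\end{aligned}\tag{3.2}$$
Set $M(u)=\|f(u)-u\|^2/(1-\rho^2)$. The Cauchy–Schwarz inequality with the unit vector $(\rho,\sqrt{1-\rho^2})$ shows that
$$\|f(t)-u\|^2\le\big(\rho\|t-u\|+\|f(u)-u\|\big)^2\le\|t-u\|^2+M(u).\tag{3.3}$$

Now expand $\|x_{n+1}-u\|^2$ by (2.2). Using first (3.3), $\|St_n-u\|\le\|t_n-u\|$ and (i), and then (3.2), we obtain
$$\begin{aligned}\|x_{n+1}-u\|^2&\le(1-\alpha_n-\beta_n)\|x_n-u\|^2+(\alpha_n+\beta_n)\|t_n-u\|^2\\&\qquad+\alpha_nM(u)-\sigma(1-\tau)\|x_n-St_n\|^2\\&\le\|x_n-u\|^2+\alpha_nM(u)-r_n,\end{aligned}$$
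where
$$r_n=\sigma(1-q)\big(\|x_n-y_n\|^2+\|y_n-t_n\|^2\big)+\sigma(1-\tau)\|x_n-St_n\|^2.$$
In terms of $E_n(u)=\|x_n-u\|^2+M(u)\sum_{i\ge n}\alpha_i$, this says
$$0\le E_{n+1}(u)\le E_n(u)-r_n.\tag{3.4}$$
So $E_n(u)$ decreases to a finite limit and $r_n\to0$. By (iii), $\|x_n-u\|^2$ has the same limit as $E_n(u)$. In particular, $\{x_n\}$ and $\{y_n\}$ are bounded.

**Step 2.** *Every $z\in\omega_w(x_n)$ belongs to $\Omega$.*

Let $x_{n_j}\rightharpoonup z$. Then $z\in C$ and $y_{n_j}\rightharpoonup z$. By Step 1,
$$\|x_n-Sz\|\le\|x_n-St_n\|+\|t_n-z\|\le\|x_n-z\|+o(1).$$
Squaring and applying (2.3) with $w=Sz$ gives $\|z-Sz\|^2\le0$. Hence $z\in F(S)$.

Next put $v=P_C(z-aAz)$. Monotonicity and (3.1) give
$$\langle Av,y_n-v\rangle\le\langle Ay_n,y_n-v\rangle\le\frac2a\|x_n-y_n\|\,\|y_n-v\|\to0,$$
so $\langle Av,z-v\rangle\le0$. Combining this with (2.1), we find
$$\|z-v\|^2\le a\langle Az,z-v\rangle\le a\langle Az-Av,z-v\rangle\le q\|z-v\|^2.$$
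Thus $z=v=P_C(z-aAz)$. Now (2.1) with $w=z-aAz$ says that $z\in VI(C,A)$.

**Step 3.** *The set $\omega_w(x_n)$ is a singleton.*

Let $z\in\omega_w(x_n)$. By Step 2, $\ell(z)$ is defined, and (2.3) gives
$$\ell(u)=\ell(z)+\|u-z\|^2\qquad\forall u\in\Omega.\tag{3.5}$$
So $z$ is the unique minimizer of $\ell$ on $\Omega$, and there is only one such $z$. Therefore $x_n\rightharpoonup z$, and $y_n\rightharpoonup z$ because $x_n-y_n\to0$. ∎

**Remark 3.2.** One could shorten the proof in [4] by routine substitutions, using (2.2) for Schu's lemma and Minty's lemma for Rockafellar's theorem. The proof above saves more, in four places.

- The error $M(u)$ in (3.3) does not depend on the iterates. No preliminary boundedness argument or lemma on recursive inequalities is needed.
- Estimate (3.2) retains $\|y_n-t_n\|^2$, so this term needs no separate treatment.
- Inequality (3.1) serves both for the descent and for the passage to the limit, so $(1-\mu_n)At_n$ never has to tend to zero. This point and the preceding one remove the two uses of $\mu_n\to1$ in [4].
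- The single test point $P_C(z-aAz)$ replaces the additional limit along segments in the usual proof of Minty's lemma.

Relations (3.4) and (3.5) also identify the limit. Here $P_\Omega$ is well defined because $\Omega$ is closed and convex. For $F(S)$ this property is standard [1]. For $VI(C,A)$ it holds because, by monotonicity and the end of Step 2,
$$VI(C,A)=\{z\in C:\langle Av,z-v\rangle\le0\ \ \forall v\in C\}.$$

**Theorem 3.2.** *Assume either*

(a) *the hypotheses of Theorem 3.1, or*

(b) *those hypotheses with $f$ replaced by the identity mapping and with (iii) omitted.*

*Then the sequences $\{x_n\}$ and $\{y_n\}$ of (1.1) have a common weak limit $z\in\Omega$, and $P_\Omega x_n\to z$.*

*Proof.* In case (a), put $\varepsilon_n(u)=M(u)\sum_{i\ge n}\alpha_i$. In case (b), the bound $\|f(t)-u\|^2\le\|t-u\|^2+M(u)$ holds with $M(u)=0$, and we put $\varepsilon_n(u)=0$. In both cases Steps 1–3 apply with $E_n(u)=\|x_n-u\|^2+\varepsilon_n(u)$ and give the common weak limit $z$.

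Let $p_n=P_\Omega x_n$. This sequence is bounded, since $\|p_n-z\|\le\|x_n-z\|$. As $M$ is bounded on bounded sets, $\varepsilon_n(p_n)\to0$. By (3.5), (3.4) and $\|x_n-p_n\|\le\|x_n-z\|$,
$$\ell(z)+\|p_n-z\|^2=\ell(p_n)\le E_n(p_n)\le\|x_n-z\|^2+\varepsilon_n(p_n)\to\ell(z).$$
Hence $p_n\to z$. ∎

Case (b) contains [4, Theorem 3.2], again without $\mu_n\to1$. With $\mu_n=1$ and $\alpha_n=0$ it is Theorem 1.1.

## 4. Applications

The applications in [4, Section 4] likewise hold for arbitrary $\mu_n\in[0,1]$. When $C=H$, scheme (1.1) becomes
$$\begin{cases}x_0\in H,\\ y_n=x_n-\lambda_n\mu_nAx_n-\lambda_n(1-\mu_n)Ay_n,\\ t_n=x_n-\lambda_nAy_n-\lambda_n(1-\mu_n)At_n,\\ x_{n+1}=(1-\alpha_n-\beta_n)x_n+\alpha_nf(t_n)+\beta_nSt_n.\end{cases}\tag{4.1}$$

**Theorem 4.1.** *Suppose that $A:H\to H$ is monotone and $k$-Lipschitz, $S:H\to H$ is nonexpansive, and $D=F(S)\cap A^{-1}0\ne\emptyset$. Let $\alpha_n,\beta_n,\mu_n\in[0,1]$ and $\lambda_n$ satisfy (i) and (ii) of Theorem 3.1. Assume either that $f:H\to H$ is a contraction and $\sum_n\alpha_n<\infty$, or that $f$ is the identity. Then the sequences $\{x_n\}$ and $\{y_n\}$ of (4.1) have a common weak limit $z\in D$, and $P_Dx_n\to z$.*

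*Proof.* Since $VI(H,A)=A^{-1}0$, this is Theorem 3.2 for $C=H$. ∎

**Theorem 4.2.** *Take $A$, $f$ and the parameters as in Theorem 4.1. Suppose that $B:H\to2^H$ is maximal monotone and $D=A^{-1}0\cap B^{-1}0\ne\emptyset$. Fix $r>0$ and use $S=(I+rB)^{-1}$ in (4.1). Then $\{x_n\}$ and $\{y_n\}$ have a common weak limit $z\in D$, and $P_Dx_n\to z$.*

*Proof.* The resolvent $(I+rB)^{-1}$ is a nonexpansive mapping defined on all of $H$, and its fixed point set is $B^{-1}0$ [9, 1]. So Theorem 4.1 applies. ∎
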